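\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\par\smallskip\textit{Remark: }}{\par\smallskip}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Symmetric Private Information Retrieval For MDS Coded Storage With Coded Or Arbitrarily Correlated Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{symmetric private information retrieval (SPIR)}, a user obtains one of $K\ge2$ files from $N$ nodes. No node learns which file is requested, and the user learns nothing about the other files. For this the nodes need correlated secret keys. We consider non-colluding nodes that store each file with an $(N,M)$-MDS code. For keys stored with an $(N,J)$-MDS code, the capacity was known when $J=M$ and when $J=1$. We determine the capacity and the minimum total key size for every $J<N$. The converse holds for all MDS codes, and Reed--Solomon codes attain it. We then let the keys have an arbitrary joint distribution, and ask how much key material the nodes must store in total. The minimum is $\frac{N}{N-M}$ times the file size if $K\ge1+(\frac{M}{N-M})^2$, which includes all $K\ge2$ when $M\le N/2$. It is $\frac{4M}{N}$ times the file size if $K=2$ and $M\ge N/2$. In both cases we also find the capacity at the minimum.
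\end{abstract}

\section{Introduction}
Private information retrieval (PIR)~\cite{chor} allows a user to read a file from a group of storage nodes while hiding its index from each node. Symmetric PIR (SPIR)~\cite{gertner} protects the database as well, since the answers may disclose nothing about the remaining files. This requires the nodes to hold correlated random variables unknown to the user, which we call \emph{keys}. A scheme therefore has a cost in download and a cost in keys.

For large files replicated at all nodes, Sun and Jafar found the capacities of PIR~\cite{sjpir} and SPIR~\cite{sjspir}. For $K$ files stored with an $(N,M)$-MDS code, Banawan and Ulukus~\cite{bu} found the PIR capacity. For the same storage, Wang and Skoglund~\cite{ws16} gave the SPIR capacity as $1-\frac MN$ if the key entropy is at least $\frac{M}{N-M}$ times the file size, and zero otherwise.

It was later understood that the capacity depends on how the keys are placed. The converse of~\cite{ws16} treats the answers of any $M$ nodes as independent. This is justified if the keys are themselves $(N,M)$-MDS coded, the \emph{matched} case, and later work states the theorem under that assumption~\cite{ws19,wss,holzbaur}. The work closest to ours is that of Wang, Sun and Skoglund~\cite{wss}. They raised the \emph{mismatched} problem, in which keys and files use codes of different dimensions, and solved the extreme case of replicated keys. There the capacity exceeds $1-\frac MN$ whenever $M\ge2$. Results for linear schemes with colluding nodes and matched or additive keys appear in~\cite{ws19,holzbaur}, and further use of mismatched keys is proposed as a research direction in~\cite{zhu}. The effect of key placement on uncoded, graph-based storage is studied in~\cite{meel}. To our knowledge, the mismatched problem has remained open for other key dimensions.

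In this work we extend the theorem of~\cite{ws16} in two steps. First, for $(N,J)$-MDS coded keys with any $J<N$, we find the capacity and the exact key entropy below which SPIR is impossible. As in~\cite{ws16}, the nodes do not collude and the designer may choose the codes. The capacities in~\cite{ws16} and~\cite{wss} are the cases $J=M$ and $J=1$. Second, we drop all assumptions on the structure of the keys and charge only for the space they occupy at the nodes. We prove a converse that holds for every joint key distribution. It gives the exact minimum key storage, and the capacity at that minimum, when $K=2$ and when $K\ge1+(\frac{M}{N-M})^2$.

\section{Model}
\subsection{Notations}
We write $[1:N]=\{1,\dots,N\}$. A \emph{cyclic interval} of $[1:N]$ is a set of indices that are consecutive modulo $N$. The space of polynomials over $\Fq$ of degree less than $m$ is $\cP_m$. All random variables have finite alphabets, and logarithms are to base $q$. Throughout, $1\le M<N$ and $r=M/N$.

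\subsection{Problem Description}
\noindent{\bf Database:}
The files $W_1,\dots,W_K$ are independent and uniform on $\Fq^L$. We write $W$ for all files, $W_{\cK}$ for those indexed by a set $\cK$, and $W_{\bar k}$ for all except $W_k$.

\noindent{\bf Storage:}
Each file $W_k$ is separately encoded into shares $W_{k,1},\dots,W_{k,N}$ by an $(N,M)$-MDS code. That is, the shares are functions of $W_k$, and any $M$ of them are independent and determine $W_k$. Node $n$ stores $D_n=(W_{1,n},\dots,W_{K,n})$.

\noindent{\bf Keys:}
Node $n$ also holds a key $S_n$, which contains all the randomness available to it. The tuple $S=(S_1,\dots,S_N)$ is independent of $W$. The keys are \emph{$(N,J)$-MDS coded} if any $J$ of them are independent and determine $S$. For $J=1$, every node knows all of $S$.

\noindent{\bf User queries:}
The user follows the protocol. If the desired index is $\theta=k$, the user draws $Q^k=(Q_1^k,\dots,Q_N^k)$ independently of $(W,S)$ and sends $Q_n^k$ to node $n$.

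\noindent{\bf Node answers:}
Node $n$ returns $A_n^k=\phi_n(Q_n^k,D_n,S_n)$, where $\phi_n$ is an arbitrary fixed function. Let $A^k=(A_1^k,\dots,A_N^k)$.

\noindent{\bf SPIR:}
A scheme must meet three conditions.
\begin{itemize}
\item \emph{Correctness:} $H(W_k|A^k,Q^k)=0$ for all $k$.
\item \emph{User-privacy:} for each $n$, the distribution of $Q_n^k$ does not depend on $k$.
\item \emph{Database-privacy:} $I(W_{\bar k};A^k,Q^k)=0$ for all $k$.
\end{itemize}
Since the queries are independent of $(W,S)$, user-privacy makes the entire view of a node independent of $\theta$.

\begin{definition}[Rates]
The SPIR rate, the secrecy rate and the key storage rate of a scheme are, respectively,
\[
R=\frac{L}{\sum_{n}H(A_n^k)},\qquad \frac{H(S)}{L},\qquad \frac{\sum_n H(S_n)}{L}.
\]
\end{definition}

\begin{definition}[Capacities]
$C_J(\rho)$ is the supremum of $R$ over schemes with $(N,J)$-MDS coded keys and secrecy rate at most $\rho$. $C^*(\tau)$ is the supremum of $R$ over schemes with any joint key distribution and key storage rate at most $\tau$. Both suprema also range over $q$, $L$ and the MDS codes, and are zero if there is no scheme.
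\end{definition}

\section{Main Result}
With a single file there is nothing to hide, so we assume $K\ge2$ from now on. Define
\begin{equation}\label{eq:rho}
\rho_J=\begin{cases}
\displaystyle (1-r^{K-1})\frac{M}{N-M}+r^{K-1}\frac{J}{N-J}, & 1\le J\le M,\\[3mm]
\displaystyle \frac{J}{N-J}, & M\le J<N.
\end{cases}
\end{equation}
Both lines give $\rho_M=\frac{M}{N-M}$.

\begin{theorem}\label{thm:coded}
For $K\ge2$ files stored with an $(N,M)$-MDS code, and $(N,J)$-MDS coded keys with $1\le J<N$,
\[
C_J(\rho)=\begin{cases}\dfrac{1}{1+\rho_J}, & \text{if }\rho\ge\rho_J,\\[2mm] 0, & \text{otherwise.}\end{cases}
\]
The capacity is attained by Reed--Solomon codes over any field with $q\ge N$.
\end{theorem}

\begin{remark}
For $J\le M$, the reciprocal of the capacity is
\[
1+r+\dots+r^{K-2}+\frac{N}{N-J}\,r^{K-1}.
\]
Taking $J=M$ gives the result of~\cite{ws16} in its matched form, and $J=1$ gives the capacity in~\cite{wss}. We claim no novelty for these two cases. The formal value $J=0$ gives the PIR capacity of~\cite{bu}.
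\end{remark}

\begin{theorem}\label{thm:free}
Let $K\ge 2$ files be stored with an $(N,M)$-MDS code, and let the joint distribution of the keys be unrestricted.
\begin{enumerate}
\item[(a)] If $K\ge1+(\frac{M}{N-M})^2$, then $C^*(\tau)=0$ for $\tau<\frac{N}{N-M}$, and $C^*\big(\frac{N}{N-M}\big)=1-\frac MN$.
\item[(b)] If $K=2$ and $M\ge N/2$, then $C^*(\tau)=0$ for $\tau<\frac{4M}{N}$, and $C^*\big(\frac{4M}{N}\big)=\frac{N}{N+2M}$.
\item[(c)] If $K=2$ and $J$ is an integer with $1\le J\le\min\{M,N/2\}$, then $C^*\big(\frac{MN}{J(N-J)}\big)=\frac{N-J}{N-J+M}$, and $(N,J)$-MDS coded keys attain this value.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) covers every $K\ge2$ when $M\le N/2$. In its range, $1-\frac MN$ is the capacity at minimum key storage, with no matching assumption. Part (b) shows that the condition on $K$ cannot simply be dropped. For example, let $(K,N,M)=(2,4,3)$. Both previously solved cases, $J=1$ and $J=3$, need key storage rate $4$. The choice $J=2$ needs only $3$, and no key distribution needs less.
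\end{remark}

\section{Converse}\label{sec:converse}
We first prove Lemmas~\ref{lem:spread}--\ref{lem:basic}. From them we derive a bound for coded keys (Theorem~\ref{thm:convcoded}) and a bound for arbitrary keys (Theorem~\ref{thm:convfree}). \emph{In this section all entropies and mutual informations are divided by $L$}, so that $H(W_k)=1$.

For $\sigma\in[0,1]$, call a tuple $X=(X_1,\dots,X_N)$ \emph{$\sigma$-spread} if
\[
I(V;X)\ge\sigma\sum_n I(V;X_n)
\]
for every $V$ jointly distributed with $X$. This says that $(\sigma,\dots,\sigma)$ lies in the multipartite hypercontractivity ribbon of Beigi and Gohari~\cite{bg}. The property persists when $\sigma$ is decreased, and every tuple is $0$-spread.

Call $X$ \emph{$\sigma$-spread given $Y$} if its conditional distribution is $\sigma$-spread for each value of $Y$. In that case, for every $V$,
\begin{equation}\label{eq:diff}
H(X|Y)-H(X|Y,V)\ge\sigma\sum_n\big[H(X_n|Y)-H(X_n|Y,V)\big],
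\end{equation}
and the choice $V=X$ gives
\begin{equation}\label{eq:han}
H(X|Y)\ge\sigma\sum_nH(X_n|Y).
\end{equation}

The first lemma is known; see~\cite{wg} for (i) and~\cite{bg} for (ii). We include the short proof.

\begin{lemma}\label{lem:spread}
(i) If any $J$ entries of $X$ are independent, then $X$ is $\frac JN$-spread.
(ii) If $X$ and $X'$ are independent and $\sigma$-spread, and $Y_n=f_n(X_n,X_n')$ for each $n$, then $Y$ is $\sigma$-spread.
\end{lemma}
\begin{proof}
(i) For a set $B$ of $J$ indices, independence gives $\sum_{n\in B}I(V;X_n)\le I(V;X_B)\le I(V;X)$. Average over $B$.

(ii) Only the distribution of $(V,Y)$ matters, so we may assume that $V-Y-(X,X')$ is a Markov chain. Then
\begin{align*}
I(V;Y)&=I(V;X,X')\stackrel{(a)}{=}I(V;X)+I(V,X;X')\\
&\stackrel{(b)}{\ge}\sigma\sum_n\big[I(V;X_n)+I(V,X_n;X_n')\big]\\
&\stackrel{(a)}{=}\sigma\sum_nI(V;X_n,X_n')\ge\sigma\sum_nI(V;Y_n).
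\end{align*}
The steps $(a)$ use the independence of $X$ and $X'$. Step $(b)$ uses that both tuples are $\sigma$-spread, and that $I(V,X;X_n')\ge I(V,X_n;X_n')$.
\end{proof}

An \emph{observation} is a random variable $U$ obtained from $S$ through a fixed channel, in such a way that $(S,U)$, $W$ and $Q^k$ are mutually independent. A constant is an observation, and so is $S$. Observations are used only in the analysis.

\begin{lemma}\label{lem:answers}
Let $S$ be $\sigma$-spread given an observation $U$. Then $A^k$ is $\sigma$-spread given $(W,U,Q^k)$. For every $\cK\subseteq[1:K]$, it is $\min\{\sigma,r\}$-spread given $(W_{\cK},U,Q^k)$. In particular, $A^k$ is always $r$-spread given $(W_{\cK},S,Q^k)$.
\end{lemma}
\begin{proof}
Fix the values of $W_{\cK}$, $U$ and $Q^k$. Then $A_n^k$ is a function of $S_n$ and $X_n=(W_{j,n})_{j\notin\cK}$, and the tuples $S$ and $X$ are independent. Any $M$ entries of $X$ are independent, so $X$ is $r$-spread. If $\cK=[1:K]$, then $X$ is constant and hence $1$-spread. Lemma~\ref{lem:spread}(ii) gives the first two claims. The last follows because $S$ is $1$-spread given $S$.
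\end{proof}

Arbitrary keys need not be $\sigma$-spread for a useful $\sigma$. The next lemma makes them so by revealing part of $S$, and shows that the revealed part occupies at least $1/\sigma$ times its own size at the nodes. The proof is an envelope argument of the kind used in~\cite{agkn}.

\begin{lemma}\label{lem:refine}
For every observation $U$ and every $\sigma\in[0,1]$, there is an observation $U'$ that determines $U$, such that $S$ is $\sigma$-spread given $U'$ and
\[
I(S;U'|U)\le\sigma\sum_nI(S_n;U'|U).
\]
\end{lemma}
\begin{proof}
For a distribution $p$ on the alphabet of $S$, put $\varphi(p)=H_p(S)-\sigma\sum_nH_p(S_n)$. Fix a value of $U$, and let $p$ be the conditional distribution of $S$. A finite convex decomposition $p=\sum_z\lambda_zp_z$ with all $\lambda_z>0$ defines a random variable $Z$ jointly distributed with $S$, and
\begin{equation}\label{eq:env}
\sum_z\lambda_z\varphi(p_z)-\varphi(p)=\sigma\sum_nI(S_n;Z)-I(S;Z).
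\end{equation}
Choose a decomposition that maximizes~\eqref{eq:env}. One exists because the graph of $\varphi$ is a compact subset of a finite-dimensional space, so its convex hull is compact. The maximum is nonnegative, since the trivial decomposition gives zero.

If some $p_z$ were not $\sigma$-spread, a variable $V$ violating the definition would decompose $p_z$ further and strictly increase~\eqref{eq:env}. Hence every $p_z$ is $\sigma$-spread. Make this choice for each value of $U$, and set $U'=(U,Z)$.
\end{proof}

\begin{lemma}\label{lem:basic}
Consider any SPIR scheme and any observation $U$. For every function $Y$ of $(W,S,U)$, the quantity
\[
F(Y)=\sum_nH(A_n^k|Y,Q^k)
\]
does not depend on $k$. Let $d=\sum_nH(A_n^k|Q^k)$ and $b_k=H(A^k|W_k,Q^k)$. Then
\begin{gather}
F(W)=F(W_k)=d,\qquad b_k=H(A^k|W,Q^k),\label{eq:same}\\
F(W_{\cK},U)\ge1+H(A^k|W_{\cK},W_k,U,Q^k)\qquad\text{for }k\notin\cK,\label{eq:decode}\\
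b_k\le H(S),\qquad 1+b_k\le d\le\min\Big\{\frac1R,\ \sum_nH(S_n)\Big\}.\label{eq:costs}
\end{gather}
\end{lemma}
\begin{proof}
The queries are independent of $(W,S,U)$. Hence the entropy of $A_n^k$ given $Y$ and a value of $Q^k$ depends on that value only through its $n$th entry. By user-privacy, its average does not depend on $k$.

By correctness and database-privacy, $W_{\bar k}$ is independent of $(A^k,Q^k,W_k)$. This gives $F(W)=F(W_k)$ and the formula for $b_k$. Computing $F(W_k)$ with a desired index $k'\ne k$ gives $F(W_k)=d$.

For~\eqref{eq:decode}, subadditivity and correctness give
\[
F(W_{\cK},U)\ge H(A^k|W_{\cK},U,Q^k)=H(W_k,A^k|W_{\cK},U,Q^k),
\]
and $W_k$ is independent of $(W_{\cK},U,Q^k)$. Taking $\cK$ empty and $U$ constant gives $d\ge1+b_k$.

Given $(W,Q^k)$, the answer $A_n^k$ is a function of $S_n$. So~\eqref{eq:same} implies $b_k\le H(S)$ and $d\le\sum_nH(S_n)$. Finally, $d\le\sum_nH(A_n^k)=1/R$.
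\end{proof}

\begin{theorem}\label{thm:convcoded}
Every SPIR scheme with $(N,J)$-MDS coded keys, $1\le J<N$, has secrecy rate at least $\rho_J$ and rate $R\le1/(1+\rho_J)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:costs}, it suffices to show that $b_1\ge\rho_J$. Let $\sigma=J/N$. The keys are $\sigma$-spread by Lemma~\ref{lem:spread}(i).

Suppose $J\ge M$. Lemma~\ref{lem:answers}, together with~\eqref{eq:han}, \eqref{eq:same} and~\eqref{eq:costs}, gives
\[
b_1=H(A^1|W,Q^1)\ge\sigma F(W)\ge\sigma(1+b_1).
\]
Thus $b_1\ge\sigma/(1-\sigma)=\rho_J$.

Suppose $J<M$. We first run the recursion of~\cite{sjpir,bu} with the keys revealed. Put $g_j=F(W_{[1:j]},S)$. For $1\le j<K$, \eqref{eq:decode}, Lemma~\ref{lem:answers} and~\eqref{eq:han} give
\[
g_j\ge1+H(A^{j+1}|W_{[1:j+1]},S,Q^{j+1})\ge1+rg_{j+1}.
\]
Hence $g_1\ge(1-r^{K-1})/(1-r)$. Now
\begin{align*}
b_1&=\big[H(A^1|W_1,Q^1)-H(A^1|W_1,S,Q^1)\big]+H(A^1|W_1,S,Q^1)\\
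&\stackrel{(a)}{\ge}\sigma(d-g_1)+rg_1\\
&\ge\sigma(1+b_1)+(r-\sigma)\frac{1-r^{K-1}}{1-r}.
\end{align*}
In $(a)$ we used~\eqref{eq:diff} with $V=S$, as $A^1$ is $\sigma$-spread given $(W_1,Q^1)$, and~\eqref{eq:han}, as $A^1$ is $r$-spread given $(W_1,S,Q^1)$. Solving for $b_1$,
\[
b_1\ge\frac{\sigma}{1-\sigma}+(1-r^{K-1})\Big(\frac{r}{1-r}-\frac{\sigma}{1-\sigma}\Big)=\rho_J.\qedhere
\]
\end{proof}

For arbitrary keys, we reveal $S$ in many small steps, beginning with its most redundant part. The resulting chain of observations is an entropic analogue of the Harder--Narasimhan filtration~\cite{hn}. Put
\[
\epsilon=\frac1{K-1},\qquad a=1-\epsilon,\qquad v=\frac{r}{1-ar},\qquad b=\frac1K\sum_kb_k.
\]

\begin{theorem}\label{thm:convfree}
Consider any SPIR scheme with key storage rate at most $\tau$. For every real $s$ with $\epsilon s^2\le v$,
\begin{equation}\label{eq:f}
f(s)\triangleq b-v-2\epsilon bs+\epsilon(\tau-ab)s^2\ge0.
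\end{equation}
\end{theorem}
\begin{proof}
Fix an integer $m\ge1$. For $0\le i\le m$ define
\[
v_i=\frac{iv}{m},\qquad\sigma_i=\frac{v_i}{1+av_i},\qquad c_i=1-a\sigma_i>0.
\]
Then $0=\sigma_0<\dots<\sigma_m=r$ and $v_i=\sigma_i/c_i$. For $i\ge1$ it follows that
\begin{equation}\label{eq:grid}
\frac1{\sigma_i}=a+\frac1{v_i},\qquad\frac{\sigma_i-\sigma_{i-1}}{c_ic_{i-1}}=v_i-v_{i-1}=\frac vm.
\end{equation}
Let $U_0$ be constant, and obtain $U_i$ from $U_{i-1}$ by Lemma~\ref{lem:refine} with $\sigma=\sigma_i$. By Lemma~\ref{lem:answers},
\begin{equation}\label{eq:level}
A^k\text{ is $\sigma_i$-spread given }(W_k,U_i,Q^k),\qquad 0\le i\le m.
\end{equation}
Define
\[
F_i=\frac1K\sum_kF(W_k,U_i),\quad
G_i=\frac1K\sum_kH(A^k|W_k,U_i,Q^k),\quad
T_i=\frac1K\sum_kH(A^k|W,U_i,Q^k),
\]
and $\Psi_i=G_i-\sigma_iF_i$. We have $\Psi_0=T_0=b$ by~\eqref{eq:same}, and $\Psi_m\ge0$ by~\eqref{eq:level} and~\eqref{eq:han}.

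The sequence $T_i$ is nonincreasing. Put $p_i=T_{i-1}-T_i$ for $1\le i<m$, and $p_m=T_{m-1}$. These numbers are nonnegative and $T_{i-1}=\sum_{j\ge i}p_j$, so
\begin{equation}\label{eq:mass}
\sum_{i=1}^mp_i=b,\qquad\sum_{i=1}^mv_ip_i=\frac vm\sum_{i=1}^mT_{i-1}\le\frac{vb}m+\frac vm\sum_{i=1}^mT_i.
\end{equation}

\emph{Step 1: decoding.} For $k'\ne k$, \eqref{eq:decode} gives
\[
F(W_{k'},U_i)\ge1+H(A^k|W_k,U_i,Q^k)-I(A^k;W_{k'}|W_k,U_i,Q^k).
\]
The files $W_{k'}$ with $k'\ne k$ are independent given $(W_k,U_i,Q^k)$. Therefore
\[
\sum_{k'\ne k}I(A^k;W_{k'}|W_k,U_i,Q^k)\le H(A^k|W_k,U_i,Q^k)-H(A^k|W,U_i,Q^k).
\]
Averaging over the ordered pairs $(k,k')$ gives $F_i\ge1+G_i-\epsilon(G_i-T_i)$. Since $G_i=\Psi_i+\sigma_iF_i$, this reads
\begin{equation}\label{eq:step1}
c_iF_i\ge1+a\Psi_i+\epsilon T_i.
\end{equation}

\emph{Step 2: a bound on $b$.} Apply~\eqref{eq:diff} to~\eqref{eq:level} at index $i-1$ with $V=U_i$, and average over $k$. This gives $G_{i-1}-G_i\ge\sigma_{i-1}(F_{i-1}-F_i)$, and hence
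\[
\Psi_{i-1}\ge\Psi_i+(\sigma_i-\sigma_{i-1})F_i
\ge\frac{c_{i-1}}{c_i}\Psi_i+\frac{\sigma_i-\sigma_{i-1}}{c_i}(1+\epsilon T_i).
\]
The second inequality uses~\eqref{eq:step1} and $c_i+a(\sigma_i-\sigma_{i-1})=c_{i-1}$. Dividing by $c_{i-1}$ and using~\eqref{eq:grid},
\[
\frac{\Psi_{i-1}}{c_{i-1}}-\frac{\Psi_i}{c_i}\ge\frac vm(1+\epsilon T_i).
\]
Sum over $i$. Since $c_0=1$ and $1/c_m=v/r$, \eqref{eq:mass} yields
\begin{equation}\label{eq:step2}
b-v+\frac{\epsilon vb}{m}\ge\epsilon\sum_{i=1}^mv_ip_i+\frac vr\Psi_m.
\end{equation}

\emph{Step 3: a bound on $\tau$.} Given $(W,Q^k)$, the answers are a function of $S$, and $(W,Q^k)$ is independent of $(S,U_i)$. With Lemma~\ref{lem:refine} this gives
\[
T_{i-1}-T_i\le I(S;U_i|U_{i-1})\le\sigma_i\sum_nI(S_n;U_i|U_{i-1}).
\]
Next apply~\eqref{eq:diff} to~\eqref{eq:level} at index $m$ with $V=W_{\bar k}$, and average over $k$. We obtain $G_m-T_m\ge r\,(F_m-F(W,U_m))$. As $A_n^k$ is a function of $(W,Q^k,S_n)$,
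\[
\sum_nH(S_n|U_m)\ge F(W,U_m)\ge\frac{T_m-\Psi_m}{r}.
\]
By the chain rule, $H(S_n)=\sum_iI(S_n;U_i|U_{i-1})+H(S_n|U_m)$. Recalling that $\sigma_m=r$, we get $\tau\ge\sum_ip_i/\sigma_i-\Psi_m/r$. By~\eqref{eq:grid} and~\eqref{eq:mass},
\begin{equation}\label{eq:step3}
\tau-ab\ge\sum_{i=1}^m\frac{p_i}{v_i}-\frac{\Psi_m}{r}.
\end{equation}

\emph{Step 4: combining the bounds.} Add $\epsilon s^2$ times~\eqref{eq:step3} to~\eqref{eq:step2}:
\[
b-v+\epsilon s^2(\tau-ab)+\frac{\epsilon vb}m
\ge\epsilon\sum_{i=1}^mp_i\Big(v_i+\frac{s^2}{v_i}\Big)+\frac{v-\epsilon s^2}{r}\Psi_m\ge2\epsilon bs.
\]
The last step uses $v_i+s^2/v_i\ge2s$, $\epsilon s^2\le v$ and $\Psi_m\ge0$. Letting $m\to\infty$ proves~\eqref{eq:f}.
\end{proof}

\begin{proof}[Proof of the converse part of Theorem~\ref{thm:free}]
Take a scheme with key storage rate at most $\tau$. By~\eqref{eq:costs}, $R\le1/(1+b)$ and $\tau\ge1+b$.

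(a) Since $r<1$, we have $\epsilon v<1$. So $s=v$ is an interior point of the interval on which~\eqref{eq:f} holds. Expanding with $1-ar=1-r+\epsilon r$ gives
\[
(1-ar)^2f(v)=(1-r)^2b-r(1-r)+\epsilon r^2(\tau-1-b).
\]
The hypothesis on $K$ says that $\epsilon r^2\le(1-r)^2$. Since $\tau-1-b\ge0$,
\[
0\le(1-ar)^2f(v)\le(1-r)^2\Big(\tau-\frac1{1-r}\Big).
\]
Hence $\tau\ge\frac1{1-r}=\frac N{N-M}$. If equality holds, then $f(v)=0$ is an interior minimum, so $f'(v)=0$. This means $b=v(\tau-ab)$, that is, $b=r\tau=\frac r{1-r}$. Thus $R\le1-r$.

(b) For $K=2$, \eqref{eq:f} reads $f(s)=b-r-2bs+\tau s^2\ge0$ for $s^2\le r$. If $r\ge\frac12$, then $s=\frac12$ is an interior point, and $f(\frac12)=\frac\tau4-r$. Hence $\tau\ge4r$. If equality holds, then $f'(\frac12)=0$, so $b=2r$ and $R\le\frac{N}{N+2M}$.

(c) The case $J=N/2$ is contained in (b). Otherwise let $\sigma=J/N<\frac12$, so that $\tau=\frac{r}{\sigma(1-\sigma)}$ and $\sigma^2\le r$. Then
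\[
0\le f(\sigma)=(1-2\sigma)\Big(b-\frac r{1-\sigma}\Big).
\]
Thus $b\ge\frac M{N-J}$ and $R\le\frac{N-J}{N-J+M}$.
\end{proof}

\section{Achievability}
We give two schemes. The first attains Theorem~\ref{thm:coded} and parts (a) and (c) of Theorem~\ref{thm:free}. The second attains part (b). The first scheme rests on three ideas.
\begin{itemize}
\item Each answer is a masked sum over a set of files. The frequencies of these sets are balanced as in the PIR schemes of~\cite{sjpir,bu}. That more redundant keys allow a PIR-like gain was discovered in~\cite{wss}; masked sums of this type also appear in~\cite{wu}.
\item Sums that contain no undesired file are masked by polynomials in $\cP_J$. The other sums need masks of dimension at least $M$, which the nodes compute locally from their keys.
\item The user mixes the keys with a random invertible matrix, so a node cannot tell which kind of mask it is computing.
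\end{itemize}

Fix distinct points $\alpha_1,\dots,\alpha_N\in\Fq$, and let $M'=\max\{M,J\}$. Multiplying keys by vanishing polynomials is familiar from share conversion~\cite{cdi}. To reach the secrecy rate $\rho_J$, we need a conversion that wastes no entropy.

\begin{lemma}\label{lem:convert}
There is a $J\times M'$ matrix $P(x)$ over $\Fq[x]$ such that $z\mapsto Pz$ is a bijection from $\cP_J^{M'}$ to $\cP_{M'}^{J}$. Moreover, $P(\alpha)$ has rank $J$ for every $\alpha\in\Fq$.
\end{lemma}
\begin{proof}
For $j\in[1:M']$, let $I_j$ be the cyclic interval of $[1:M']$ of length $J$ that starts at $j$. Put
\[
\omega_j(x)=\prod_{i\in[1:M']\setminus I_j}(x-\alpha_i),\qquad \mathbf c_j=(1,\alpha_j,\dots,\alpha_j^{J-1})^{\mathsf T},
\]
and let column $j$ of $P$ be $\omega_j(x)\mathbf c_j$. As $\deg\omega_j=M'-J$, the map sends $\cP_J^{M'}$ into $\cP_{M'}^J$. Both spaces have dimension $JM'$, so it suffices to prove injectivity.

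Suppose $Pz=0$. Evaluating at $\alpha_i$ for $i\in[1:M']$ gives
\[
\sum_{j:\,i\in I_j}\omega_j(\alpha_i)z_j(\alpha_i)\,\mathbf c_j=0.
\]
The sum has $J$ terms, their vectors $\mathbf c_j$ are linearly independent, and their factors $\omega_j(\alpha_i)$ are nonzero. So $z_j(\alpha_i)=0$ whenever $i\in I_j$. Each $z_j\in\cP_J$ thus has $J$ roots and is zero.

The image contains all constant vectors, which gives the rank statement.
\end{proof}

\subsection{MDS Coded Keys}
\noindent{\bf Database and storage:}
Let
\[
\gamma=JM,\qquad\lambda=\gamma(N-J)N^{K-1},\qquad\ell=N\lambda/M=J(N-J)N^K.
\]
Each file consists of $\ell$ polynomials in $\cP_M$, called \emph{stripes}. Thus $L=M\ell=N\lambda$. Node $n$ stores the value of every stripe at $\alpha_n$.

\noindent{\bf Rows:}
The download is arranged in rows, each containing one symbol from every node. Put
\[
h_0=\gamma M'^{\,K-1},\qquad h_u=\gamma(N-J)M'^{\,K-1-u}(N-M')^{u-1}\quad(1\le u\le K-1).
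\]
For each $\cU\subseteq[1:K]\setminus\{\theta\}$ and each $n\in[1:N]$, create $h_{|\cU|}$ rows. Such a row $e$ has \emph{interference set} $\cU_e=\cU$. Its \emph{dimension} is $m_e=J$ if $\cU$ is empty, and $m_e=M'$ otherwise. Its \emph{base nodes} form the cyclic interval of length $m_e$ starting at $n$, and the other nodes are its \emph{carriers}.

The \emph{label} of row $e$ at a node is $\cU_e$ if the node is a base node, and $\cU_e\cup\{\theta\}$ if it is a carrier. At a fixed node, the empty label occurs $Jh_0$ times. A label of size $t\ge1$ occurs $M'h_t$ times if it omits $\theta$. It occurs $(N-J)h_0$ times if it equals $\{\theta\}$, and $(N-M')h_{t-1}$ times if it contains $\theta$ and $t\ge2$. In all three cases the count is
\begin{equation}\label{eq:count}
\gamma(N-J)M'^{\,K-t}(N-M')^{t-1}.
\end{equation}
So the label counts do not depend on $\theta$. By the binomial theorem, at each node each file index lies in the labels of exactly $\lambda$ rows.

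\noindent{\bf Keys:}
There are $n_0=Nh_0$ rows with empty interference set, which we list first. There are $n_1=N\sum_{u\ge1}\binom{K-1}{u}h_u$ other rows, and $J$ divides $n_1$. Let $\kappa=n_0+M'n_1/J$. Draw $z$ uniformly from $\cP_J^{\kappa}$, and give node $n$ the key $S_n=z(\alpha_n)\in\Fq^\kappa$. These keys are $(N,J)$-MDS coded.

Let $\Lambda(x)$ be the $(n_0+n_1)\times\kappa$ block-diagonal matrix consisting of an identity matrix of order $n_0$ and $n_1/J$ copies of $P(x)$. Denote its row $e$ by $\Lambda_e(x)$. By Lemma~\ref{lem:convert}, every $\Lambda(\alpha_n)$ has full row rank. Also, for every invertible matrix $\Gamma\in\Fq^{\kappa\times\kappa}$, the masks $\Lambda_e\Gamma z$ are independent, and the mask of row $e$ is uniform on $\cP_{m_e}$.

\noindent{\bf Queries:}
For each $k\ne\theta$, assign distinct stripes of $W_k$ to the $\lambda\le\ell$ rows with $k\in\cU_e$. All nodes use the same stripe of $W_k$ in a given row.

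Split the stripes of $W_\theta$ into $N$ equal groups, and give group $n$ to each node in the cyclic interval of length $M$ starting at $n$. Every node receives $M\ell/N=\lambda$ distinct stripes. Assign them one-to-one to the $\lambda$ rows in which that node is a carrier.

The user then relabels the stripes of each file by a uniformly random permutation, and draws a uniformly random invertible matrix $\Gamma$. These $K+1$ choices are independent. The request to node $n$ for row $e$ consists of the label, the assigned stripe index of each file in the label, and the vector $\Lambda_e(\alpha_n)\Gamma$. The query $Q_n^\theta$ lists the requests sorted by label, with ties broken by a fixed order of the rows. The row numbers themselves are not sent.

By~\eqref{eq:count}, the sequence of labels in $Q_n^\theta$ is the same for all $\theta$. For each file, the stripe indices form a uniformly random sequence of $\lambda$ distinct elements of $[1:\ell]$. The vectors form a fixed matrix of full row rank multiplied by $\Gamma$, and this product is uniform over all matrices of that size with full row rank. These parts are independent, so user-privacy holds.

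\noindent{\bf Answers:}
For each request, node $n$ adds the indicated stored symbols to $\Lambda_e(\alpha_n)\Gamma S_n$. Let $y_e\in\cP_{m_e}$ be the sum of the mask $\Lambda_e\Gamma z$ and the undesired stripes assigned to row $e$. A base node $n$ returns $y_e(\alpha_n)$. A carrier returns $y_e(\alpha_n)$ plus the value at $\alpha_n$ of a desired stripe.

The user interpolates $y_e$ from the $m_e$ base nodes and subtracts it from the answers of the carriers. This yields $M$ values of every stripe of $W_\theta$, so the scheme is correct.

Given the files and the user's random choices, the polynomials $y_e$ are independent and uniform on their spaces. The user's view is a function of these polynomials, those choices and $W_\theta$. It is therefore independent of $W_{\bar\theta}$, and database-privacy holds.

\noindent{\bf Rates:}
The key entropy is $H(S)=J\kappa=Jn_0+M'n_1$. By the binomial theorem,
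\[
\frac{Jn_0}{L}=\frac{J}{N-J}\Big(\frac{M'}N\Big)^{K-1},\qquad
\frac{M'n_1}{L}=\frac{M'}{N-M'}\Big(1-\Big(\frac{M'}N\Big)^{K-1}\Big).
\]
Their sum is $\rho_J$ in both cases of~\eqref{eq:rho}. The base nodes send $Jn_0+M'n_1=\rho_JL$ symbols in total, and the carriers send $N\lambda=L$. Hence $R\ge1/(1+\rho_J)$. Together with Theorem~\ref{thm:convcoded}, this proves Theorem~\ref{thm:coded}.

The key storage rate is $N\kappa/L=N\rho_J/J$. For $J=M$ it equals $\frac N{N-M}$, which completes Theorem~\ref{thm:free}(a). For $K=2$ and $J\le M$ we have $\rho_J=\frac M{N-J}$, which completes Theorem~\ref{thm:free}(c).

\subsection{Minimum Key Storage for $K=2$ and $M\ge N/2$}
For even $N$, the previous scheme with $J=N/2$ attains Theorem~\ref{thm:free}(b). The following scheme attains it for odd $N$ as well.

\noindent{\bf Database and storage:}
Each file has $N$ stripes in $\cP_M$, stored as before, so $L=MN$. The download consists of $M$ blocks.

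\noindent{\bf Keys:}
Each block has its own independent uniform polynomials $z_1,z_2\in\cP_M$. Node $n$ holds their values at $\alpha_n$. Node $N$ also holds their values at $\alpha_1,\dots,\alpha_{2M-N}$. Thus nodes $M+1,\dots,N$ together hold each polynomial at exactly $M$ distinct points. A block uses $4M$ stored key symbols, so the key storage rate is $4M^2/L=4M/N$.

\noindent{\bf Queries:}
Give stripe $n$ of $W_\theta$ to each node in the cyclic interval of length $M$ starting at $n$. Each node uses its $M$ stripes one per block. For the other file, choose $M$ distinct stripes, one per block, common to all nodes. Relabel the stripes of the two files by independent uniform permutations, and send each node its indices.

The user also draws an independent uniform permutation $\pi$ of $\{1,2\}$. Nodes $n\le M$ receive $\pi$, while nodes $n>M$ receive only $j=\pi(\theta)$. Each node sees two uniform sequences of distinct indices and one uniform bit, all independent. So user-privacy holds.

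\noindent{\bf Answers:}
In a given block, let $x_{k,n}$ be the symbol of $W_k$ that the query selects at node $n$. A node $n\le M$ returns
\[
x_{1,n}+z_{\pi(1)}(\alpha_n)\qquad\text{and}\qquad x_{2,n}+z_{\pi(2)}(\alpha_n).
\]
A node $n>M$ returns all its values of $z_j$, and the symbol $x_{1,n}+x_{2,n}+z_{3-j}(\alpha_n)$.

Let $y\in\cP_M$ be the sum of $z_{3-j}$ and the undesired stripe of the block. The user interpolates $z_j$ from the nodes $n>M$, and $y$ from the nodes $n\le M$. Subtraction then gives $x_{\theta,n}$ for all $n$, and the $M$ blocks together determine $W_\theta$.

The user's view is a function of $W_\theta$, the user's random choices, and the pairs $(z_j,y)$ of all blocks. Given the files and those choices, these pairs are jointly uniform. Hence database-privacy holds.

Each block downloads $2M+M+(N-M)=N+2M$ symbols, so $R\ge\frac{N}{N+2M}$. This completes the proof of Theorem~\ref{thm:free}.

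\section{Conclusion}
For $K\ge2$ files stored with an $(N,M)$-MDS code at non-colluding nodes, and $(N,J)$-MDS coded keys with $J<N$, SPIR is possible exactly when the secrecy rate may be at least $\rho_J$. The capacity is then $1/(1+\rho_J)$. For unrestricted key distributions, we found the minimum key storage and the capacity at that minimum when $K=2$ and when $K\ge1+(\frac M{N-M})^2$.

Our schemes use Reed--Solomon codes on common evaluation points, and we do not claim the same rates for every prescribed pair of MDS codes. The minimum key storage for $3\le K<1+(\frac M{N-M})^2$, and the full function $C^*(\tau)$, are not determined here.

\end{document}
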